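# On the Hypotheses of Second Order Sufficient Conditions: Weaker in Banach Spaces, Weakest in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

We consider minimization of $g(F(x))$ over an arbitrary subset of a Banach space, with $g$ convex and continuous and $F$ twice differentiable at the reference point. Ioffe's second order test for this problem relies on a uniform approximation of feasible displacements by tangent vectors. We replace this hypothesis by three successively weaker ones: for general problems, for problems whose scalarized Hessians form a relatively norm compact set, and for smooth problems. Under each, the test gives quadratic growth with no loss in the constant.

In a Hilbert space each hypothesis is also necessary for the test to be valid on the whole corresponding class, with the constraint set and the directional derivative of the cost fixed, provided some problem of the class passes the test. The last section gives a geometric criterion for semi-infinite programs in Hilbert spaces with norm continuous derivatives and a regular equality constraint.

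*Keywords:* Second order tangent set, critical cone, quadratic growth, composite optimization, semi-infinite programming.

*2020 Mathematics Subject Classification:* 49K27, 90C46, 90C34.

## 1. Introduction

This paper is concerned with the range of validity of a second order test for the problem

$$\text{minimize } J(x)=g(F(x)),\quad \text{s.t. } x\in U. \tag{1}$$

Here $U$ is any subset of a Banach space $X$, $F$ maps $X$ into a Banach space $Y$, and $g$ is convex and continuous. The test at $\bar x\in U$ asks for a $c>0$ such that

$$\max_{y^*\in\partial g(F(\bar x))}\Big\langle y^*,F'(\bar x)v+\tfrac12F''(\bar x)(h,h)\Big\rangle\ge c\|h\|^2 \tag{2}$$

for all critical directions $h$ and all second order tangent vectors $v$ along $h$.

Extending a result of Frankowska and Osmolovskii [7] on smooth costs, Ioffe [10, Theorem 4.1] proved for sublinear $g$ that this test implies local minimality under a hypothesis which he labels (H₄). It requires every small, almost critical, feasible displacement $u$ to be close to a critical direction $h$, and to differ from some $h+v$ by $o(\|u\|^2)$.

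This hypothesis involves only $U$ and the directional derivative $\varphi=J'(\bar x;\cdot)$. So one may ask for exactly which pairs $(U,\varphi)$ the test is valid. We introduce hypotheses

$$(\mathrm H_4)\Rightarrow(\mathrm R_0)\Rightarrow(\mathrm R_1)\Rightarrow(\mathrm R_2),$$

where no implication can be reversed. In any Banach space, the test implies quadratic growth

- under (R₀) for all problems (1) with $F$ twice differentiable at $\bar x$;
- under (R₁) if the forms $y^*\circ F''(\bar x)$ in (2) make up a relatively norm compact set, for instance if $\dim Y<\infty$;
- under (R₂) if the cost is smooth.

In a Hilbert space each of these statements has a converse. If (R$_k$) fails and some problem of the corresponding class with the given $(U,\varphi)$ passes the test, then one of them passes it although $\bar x$ is not a local minimum. In this sense no further weakening is possible. In other Banach spaces we prove a converse only for (R₀), and only for a wider class of mappings $F$.

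The main new feature is that in (R₁) and (R₂) almost critical directions may stay far from the critical cone. Only certain *linear combinations* of them have to come close to it.

Besides [7] and [10], the closest earlier hypotheses are the second order regularity of Bonnans, Cominetti and Shapiro [2] and parabolic regularity, studied by Mohammadi, Mordukhovich and Sarabi [12]. Our one-sided condition on $v$ is a relative of the latter. Other work changes the test or restricts the Hessian. Penot [13] adds asymptotic second order cones, and Benko et al. [1] use second subderivatives in finite dimensions. In infinite dimensions one usually enlarges the critical cone, following Maurer and Zowe [11], or assumes a Legendre form; see [3, 14]. Christof and Wachsmuth [4] use a curvature functional, a weak* lower semicontinuous Hessian and a non-degeneracy condition. We keep the test (2) and assume no semicontinuity.

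Our question is modelled on the one answered by Gould and Tolle [8] for first order constraint qualifications. Passing to a subsequence on which a bilinear form is almost diagonal is a standard device in the theory of the essential numerical range [6]. We know of no earlier characterization of the validity of (2) in infinite dimensions.

Section 2 collects the auxiliary facts, and Section 3 discusses the necessary condition. The main results are in Section 4. Section 5 applies them to semi-infinite programming.

## 2. Preliminaries

All spaces are real. The tangent cone $T(U,\bar x)$ consists of those $h$ for which $d(\bar x+t_mh,U)=o(t_m)$ along some sequence $t_m\downarrow0$. The set $T^2(U,\bar x;h)$ consists of those $v$ for which $d(\bar x+t_mh+t_m^2v,U)=o(t_m^2)$ along some such sequence.

**Proposition 2.1** (cf. [10, Proposition 2.3]). *If $v\in T^2(U,\bar x;h)$, $s\ge0$ and $r\in\mathbb R$, then $s^2(v+rh)\in T^2(U,\bar x;sh)$.*

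For $s>0$ this follows by substituting $t=s\tau+rs^2\tau^2$ in the definition. The case $s=0$ is trivial.

By a *form* we mean a bounded symmetric bilinear form $Q$, and we write $Q(x)=Q(x,x)$. For $x=(x_1,\dots,x_k)\in X^k$ we set
$$\|x\|^2=\sum_j\|x_j\|^2,\qquad Q(x)=\sum_jQ(x_j).$$
Given unit vectors $e_1,e_2,\ldots$ in $X$, let $\Sigma_k$ be the set of all $x\in X^k$ with $x_j=\sum_nc_{nj}e_n$, where the vectors $c_n=(c_{n1},\dots,c_{nk})$ of Euclidean $\mathbb R^k$ vanish for large $n$ and satisfy

$$\Big|\sum_nc_n\Big|=1,\qquad\sum_n|c_n|^2=1. \tag{3}$$

Passing to a subsequence can only make $\Sigma_k$ smaller. The next result explains the normalization (3).

**Proposition 2.2.** *Let $(e_n)$ be unit vectors in a Banach space, $Q$ a form and $\varepsilon>0$. After passing to a subsequence, $|Q(x)-Q(e_n)|\le\varepsilon$ for all $k$, all $x\in\Sigma_k$ and all $n$.*

**Proof.** By the diagonal process we may assume that $Q(e_n)\to d$, that $Q(e_n,e_m)\to b_n$ as $m\to\infty$ for each $n$, and that $b_n\to b$. Let $\eta=\varepsilon/10$. Choosing a further subsequence inductively, we get
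$$|Q(e_n)-d|\le\eta,\qquad|b_n-b|\le\eta2^{-n},\qquad|Q(e_n,e_m)-b_n|\le\eta2^{-m}\quad(n<m).$$
By (3), $\sum_{n<m}c_n\cdot c_m=0$. Therefore
$$\begin{aligned}Q(x)-d={}&\sum_n|c_n|^2(Q(e_n)-d)+2\sum_{n<m}(c_n\cdot c_m)\big(Q(e_n,e_m)-b_n\big)\\&+2\sum_n(b_n-b)\,c_n\cdot\sum_{m>n}c_m.\end{aligned}$$
We have $|c_n|\le1$ and $|\sum_{m>n}c_m|\le n+1$. So the three terms are bounded in absolute value by $\eta$, by $2\eta\sum(m-1)2^{-m}=2\eta$ and by $2\eta\sum(n+1)2^{-n}=6\eta$. Hence $|Q(x)-Q(e_n)|\le10\eta$. □

In a Hilbert space, conversely, two forms suffice to recognize the vectors close to $\Sigma_k$.

**Proposition 2.3.** *Let $(e_n)$ be unit vectors in a Hilbert space and $0<\lambda<1$. After passing to a subsequence, $e_n$ converges weakly to some $e$, and the following holds with $b=(1-\|e\|^2)^{1/2}$. There are a closed subspace $L\perp e$, infinite dimensional if $b>0$, and forms $q_1,q_2$ such that for every $k$:*

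(a) *if $\alpha\in\mathbb R^k$, $|\alpha|=1$, $y\in L^k$ and $\|y\|=b$, then $(\alpha_je+y_j)_{j\le k}$ is within $\lambda/2$ of an element of $\Sigma_k$;*

(b) *$q_1+q_2\ge0$, and $q_i(e_n)\to0$ for $i=1,2$;*

(c) *if $h\in X^k$, $\|h\|=1$ and $\max_iq_i(h)\le\lambda^2/16$, then $h$ is within $\lambda$ of an element of $\Sigma_k$.*

**Proof.** Take a weakly convergent subsequence. Then $\|e_n-e\|\to b$.

If $b=0$, set $L=\{0\}$ and assume $\|e_n-e\|\le\lambda/2$ for all $n$. Then (a) holds with $c_1=\alpha$ and the other $c_n$ equal to zero.

Let $b>0$. The projections of $e_n-e$ onto any fixed finite dimensional subspace tend to zero. So Gram–Schmidt orthogonalization along a subsequence gives
$$e_n=e+b\xi_n+r_n,\qquad\sum_n\|r_n\|\le\lambda/4,$$
with $(\xi_n)$ orthonormal and orthogonal to $e$. Let $L$ be the closed span of the $\xi_n$.

We claim that the finitely supported $c$ with $\sum c_n=\alpha$ and $\sum|c_n|^2=1$ are dense in the unit sphere of $\ell^2(\mathbb R^k)$. Take a finitely supported unit vector $d$ and put $s=\sum d_n$. Let $c$ consist of $\tau d$ followed by $m$ copies of $(\alpha-\tau s)/m$. Then $\sum c_n=\alpha$ and
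$$\sum|c_n|^2=\tau^2+|\alpha-\tau s|^2/m.$$
By continuity this equals one for some $\tau=\tau_m\in[0,1]$, and $1-\tau_m^2\le(1+|s|)^2/m$. Thus $c\to d$ as $m\to\infty$, which proves the claim.

Now write $y_j=b\sum_nd_{nj}\xi_n$ with $\|d\|=1$, and choose such a $c$ with $\|c-d\|\le\lambda/4$. The corresponding element of $\Sigma_k$ differs from $(\alpha_je+y_j)_j$ by at most $b\lambda/4+\sum|c_n|\|r_n\|\le\lambda/2$. This is (a).

In both cases let $P_1,P_2$ be the orthogonal projections onto $\mathbb Re$ and $L$, acting componentwise on $X^k$. Put $b_1=\|e\|$, $b_2=b$ and
$$q_i(x)=b_i^2\|x\|^2-\|P_ix\|^2.$$
Then (b) holds because $b_1^2+b_2^2=1$, $L\perp e$ and $\|P_ie_n\|\to b_i$.

For $h$ as in (c), choose $z_i\in(\operatorname{ran}P_i)^k$ with $\|z_i\|=b_i$ and $\langle h,z_i\rangle=b_i\|P_ih\|$. Then
$$\langle h,z_i\rangle\ge\min\{b_i^2,\|P_ih\|^2\}\ge b_i^2-\lambda^2/16.$$
So the unit vector $z=z_1+z_2$ satisfies $\|h-z\|^2=2-2\langle h,z\rangle\le\lambda^2/4$. Since (a) applies to $z$, (c) follows. □

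Given vectors $w_n\in X$, a set $N\subset\mathbb N$ and $0<\lambda<1$, let $W_\lambda(N)$ be the set of finite sums
$$\sum_{n\in N}\mu_nw_n,\qquad\mu_n\ge0,\quad\Big|\sum\mu_n-1\Big|\le\lambda.$$
It is empty if $N$ is empty. We use the convention $\sup\emptyset=-\infty$.

**Proposition 2.4.** *Let $\varphi$ be continuous and sublinear, $\kappa,R\ge0$ and $C=(\kappa+R+\lambda)/\lambda$. Suppose that $\varphi(v)\ge-\kappa$, that $\varphi(w_n)\le R$ for $n\in N$, and that $\varphi(v-w)\ge\lambda$ for all $w\in W_\lambda(N)$. Then some $a\in\partial\varphi(0)$ satisfies*
$$\langle a,v\rangle\ge\lambda+\max\Big\{-C,\ \sup_{n\in N}\langle a,w_n\rangle\Big\}.$$

**Proof.** For finitely supported $\mu\ge0$ on $N$ with $s=\sum\mu_n\le1$ we have
$$\varphi\Big(v-\sum\mu_nw_n\Big)+C(1-s)\ge\lambda.$$
For $s\ge1-\lambda$ this follows from the assumption. Otherwise the left side is at least $-\kappa-R+C\lambda=\lambda$.

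The left side is the maximum of $\langle a,v-\sum\mu_nw_n\rangle+C(1-s)$ over $a$ in the weak* compact convex set $\partial\varphi(0)$. This expression is affine in $\mu$, and affine and weak* continuous in $a$. By the minimax theorem [5], a single $a$ makes it at least $\lambda$ for all $\mu$. Now take for $\mu$ zero and the coordinate vectors. □

## 3. The composite model – necessary condition

Fix $\bar x\in U$ and put $\bar y=F(\bar x)$. Our standing assumptions are:

(H₁) $g$ is convex and continuous;

(H₂) $F(\bar x+u)=\bar y+Au+B(u)+o(\|u\|^2)$, where $A$ is bounded and linear and $B(u)=B(u,u)$ for a bounded symmetric bilinear map $B$.

They follow from the assumptions of the same names in [10], with $A=F'(\bar x)$ and $B=\frac12F''(\bar x)$. We read (2) in this notation. Set
$$\varphi(h)=g'(\bar y;Ah),\qquad K_c=\{h\in T(U,\bar x):\varphi(h)\le0\},\qquad Q_{y^*}=y^*\circ B.$$
We call $(h,v)$ a *critical pair* if $h\in K_c$ and $v\in T^2(U,\bar x;h)$.

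Let $\sigma$ be the supremum of all real $c$ for which (2) holds at every critical pair. We compare it with the growth constant
$$\gamma=\liminf_{x\to\bar x,\ x\in U\setminus\{\bar x\}}\frac{J(x)-J(\bar x)}{\|x-\bar x\|^2}.$$

Call $g$ *conical at* $\bar y$ if $g(\bar y+y)=g(\bar y)+g'(\bar y;y)$ for small $y$. This holds if $g$ is polyhedral, or if $g$ is sublinear and $\bar y=0$. The following is a quantitative version of [10, Theorem 3.3].

**Proposition 3.1.** *If $g$ is conical at $\bar y$, then $\gamma\le\sigma$.*

**Proof.** Let $c<\gamma$, let $(h,v)$ be a critical pair, and take $x_m=\bar x+t_mh+t_m^2v+o(t_m^2)\in U$. For large $m$,
$$c\|x_m-\bar x\|^2\le J(x_m)-J(\bar x)\le t_m\varphi(h)+t_m^2g'(\bar y;Av+B(h))+o(t_m^2).$$
Use $\varphi(h)\le0$, divide by $t_m^2$ and pass to the limit to get (2). □

**Remark 3.2.** The necessary condition is stated in [10] for every continuous sublinear $g$, but some restriction is needed. Let $U=X=\mathbb R$, $\bar x=0$, $F(x)=(1-x^2/4,\,x)$, and let $g$ be the Euclidean norm. Then $J(x)=1+x^2/4$, so $\gamma=1/4$, whereas $\sigma=-1/4$. The sufficient conditions below do not require $g$ to be conical. □

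## 4. The composite model – sufficient condition

The hypothesis of [10] can be written as follows.

(H₄) To each $\eta>0$ there corresponds $\varepsilon>0$ with this property: whenever $u\in U-\bar x$, $\|u\|\le\varepsilon$ and $\varphi(u)\le\varepsilon\|u\|$, some critical pair satisfies $\|h-u\|\le\eta\|u\|$ and $\|h+v-u\|\le\eta\|u\|^2$.

For nonzero $u_n\in U-\bar x$ with $u_n\to0$, put
$$e_n=\frac{u_n}{\|u_n\|},\qquad w_n=\frac{u_n}{\|u_n\|^2}.$$
We call $(u_n)$ a *critical sequence* if $\sup_n\varphi(w_n)<\infty$. The sets $\Sigma_k$ and $W_\lambda(N)$ will always be built from these $e_n$ and $w_n$. We also write
$$N_\lambda(h)=\{n:\ \|h-e_n\|\le\lambda\ \text{ or }\ \|h+e_n\|\le\lambda\}.$$

Each of the following hypotheses is required **for every critical sequence and every $\lambda\in(0,1)$**.

(R₀) There are a critical pair $(h,v)$ with $\|h\|=1$ and a $w\in W_\lambda(N_\lambda(h))$ such that $\varphi(v-w)\le\lambda$.

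(R₁) There are a critical pair $(h,v)$ with $\|h\|=1$, an $x\in\Sigma_1$ and a $w\in W_\lambda(\mathbb N)$ such that
$$\|h-x\|\le\lambda,\qquad\varphi(v-w)\le\lambda. \tag{4}$$

(R₂) There are critical pairs $(h_1,v_1)$ and $(h_2,v_2)$, an $x\in\Sigma_2$ and a $w\in W_\lambda(\mathbb N)$ such that $h=(h_1,h_2)$ and $v=v_1+v_2$ satisfy $\|h\|=1$ and (4).

Like (H₄), these depend only on $U$, $\bar x$ and $\varphi$. Our first main result holds in arbitrary Banach spaces.

**Theorem 4.1.** *Assume* (H₁), (H₂). *Let $\emptyset\ne\Lambda\subset\partial g(\bar y)$ and $c\in\mathbb R$ be such that*
$$\sup_{y^*\in\Lambda}\langle y^*,Av+B(h)\rangle\ge c\|h\|^2\quad\text{for all critical pairs }(h,v). \tag{5}$$
*Then $\gamma\ge c$ in each of the following cases:*

(a) (R₀) *holds;*

(b) (R₁) *holds and $\{Q_{y^*}:y^*\in\Lambda\}$ is relatively norm compact;*

(c) (R₂) *holds and $\Lambda$ is a singleton.*

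*In particular, if $c>0$, then $\bar x$ is a strict local minimum of $J$ on $U$ with quadratic growth.*

**Proof.** Suppose that $\gamma<\rho<c$. The set $\partial g(\bar y)$ is bounded, so $\beta=\sup\{\|Q_{y^*}\|:y^*\in\partial g(\bar y)\}$ is finite. Also
$$J(\bar x+u)-J(\bar x)\ge\langle y^*,Au+B(u)\rangle-o(\|u\|^2)$$
uniformly in $y^*\in\partial g(\bar y)$. Hence there are nonzero $u_n\in U-\bar x$, $u_n\to0$, with
$$\langle y^*,Aw_n\rangle+Q_{y^*}(e_n)\le\rho\quad\text{for all }n\text{ and all }y^*\in\partial g(\bar y). \tag{6}$$
Then $\varphi(w_n)\le\rho+\beta$, so this sequence and all its subsequences are critical.

Fix $\lambda\in(0,1)$. We claim that the relevant hypothesis, applied to a suitable subsequence, provides $h$, $v$ and $w=\sum\mu_nw_n$ such that in addition
$$|Q_{y^*}(h)-Q_{y^*}(e_n)|\le3(1+\beta)\lambda\quad\text{if }y^*\in\Lambda\text{ and }\mu_n>0. \tag{7}$$

In case (a), $h$ is within $\lambda$ of $e_n$ or $-e_n$, so the left side is at most $2\beta\lambda$.

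In cases (b) and (c), take a finite $\lambda$-net $Q_1,\dots,Q_r$ in $\{Q_{y^*}:y^*\in\Lambda\}$. Apply Proposition 2.2 with $\varepsilon=\lambda$ to each $Q_i$ in turn, and then apply the hypothesis to the resulting subsequence. With $x$ from (4),
$$|Q_i(h)-Q_i(e_n)|\le\beta\|h-x\|\,\|h+x\|+\lambda\le(3\beta+1)\lambda.$$
Replacing $Q_i$ by a form within $\lambda$ of it adds at most $2\lambda$. This proves (7).

Let $y^*\in\Lambda$, $a=A^*y^*$, $Q=Q_{y^*}$ and $s=\sum\mu_n$. Since $\langle a,\cdot\rangle\le\varphi$ and $|s-1|\le\lambda$, we get from (6) and (7)
$$\begin{aligned}\langle a,v\rangle+Q(h)={}&\langle a,v-w\rangle+\sum\mu_n\big(\langle a,w_n\rangle+Q(e_n)\big)\\&+\sum\mu_n\big(Q(h)-Q(e_n)\big)+(1-s)Q(h)\\ \le{}&\lambda+(\rho+|\rho|\lambda)+6(1+\beta)\lambda+\beta\lambda.\end{aligned}$$
By (5), the supremum of the left side over $\Lambda$ is at least $c$. In case (c) this is seen by adding the inequalities (5) for the two pairs. Letting $\lambda\to0$ gives $c\le\rho$, a contradiction. □

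For the converse, fix $X$, $U$, $\bar x$ and a continuous sublinear function $\varphi$ on $X$. Consider three classes of problems:

- $\mathcal P_0$ consists of all $(Y,g,F)$ satisfying (H₁), (H₂) and $g'(\bar y;A\,\cdot)=\varphi$;
- $\mathcal P_1$ consists of those in $\mathcal P_0$ for which $\{Q_{y^*}:y^*\in\partial g(\bar y)\}$ is relatively norm compact;
- $\mathcal P_2$ consists of those in $\mathcal P_0$ with $Y=\mathbb R$ and $g(y)=y$. It is nonempty only for linear $\varphi$.

By Theorem 4.1 and Proposition 3.1, (R$_k$) gives the exact formula $\gamma=\sigma$ for every problem in $\mathcal P_k$ with $g$ conical at $\bar y$. Here is the second main result.

**Theorem 4.2.** *Let $X$ be a Hilbert space and $k\in\{0,1,2\}$. Assume that $\sigma>-\infty$ for at least one problem in $\mathcal P_k$. Then the following are equivalent:*

(i) (R$_k$) *holds;*

(ii) *$\gamma\ge\sigma$ for every problem in $\mathcal P_k$;*

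(iii) *$\bar x$ is a local minimum in every problem in $\mathcal P_k$ with $\sigma>0$.*

*If* (i) *fails, then* (iii) *is violated by a problem in which $g$ is sublinear, $F(\bar x)=0$ and $F$ is a continuous polynomial of degree at most two.*

**Proof.** Theorem 4.1 gives (i)⇒(ii), and (ii)⇒(iii) is clear. Let $\bar x=0$, and suppose that (R$_k$) fails for a critical sequence $(u_n)$ and some $\lambda\in(0,1)$. It then fails for every subsequence with the same $\lambda$.

Since some problem has $\sigma>-\infty$, and its forms $Q_{y^*}$, $y^*\in\partial g(\bar y)$, are uniformly bounded, there is a $\kappa\ge0$ such that
$$\varphi(v)\ge-\kappa\|h\|^2\quad\text{for all critical pairs}. \tag{8}$$
Choose $R\ge0$ with $\varphi(w_n)\le R$ for all $n$. Put $C=(\kappa+R+\lambda)/\lambda$ and $D=\partial\varphi(0)$.

Consider any family of functions $f_\iota(x)=\langle a_\iota,x\rangle+Q_\iota(x)$, $\iota\in I$, with uniformly bounded forms $Q_\iota$ and $\sup_\iota\langle a_\iota,\cdot\rangle=\varphi$. It defines a problem in $\mathcal P_0$ with $Y=\ell^\infty(I)$, $g=\sup$ and $F=(f_\iota)$. The left side of (2) is then $\sup_\iota[\langle a_\iota,v\rangle+Q_\iota(h)]$. For $h=0$ this is nonnegative by (8). By Proposition 2.1, it therefore suffices to check (2) for $\|h\|=1$.

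*The case $k=0$.* Let $M=4(R+C)/\lambda^2$. For $a\in D$ and $\|z\|=1$ define
$$\psi(a,z)=\max\Big\{-C,\ \sup_n\big[\langle a,w_n\rangle-M\,d(e_n,\mathbb Rz)^2\big]\Big\}\in[-C,R],$$
$$f_{a,z}(x)=\langle a,x\rangle-\big(\psi(a,z)+\lambda/2\big)\|x\|^2-M\,d(x,\mathbb Rz)^2.$$
Since $X$ is a Hilbert space, this is a family of the above kind. By construction $f_{a,z}(u_n)\le-\lambda\|u_n\|^2/2$ for all $a,z,n$. So zero is not a local minimum.

Let $(h,v)$ be a critical pair with $\|h\|=1$, and let $N=N_\lambda(h)$. If $\|e_n-sh\|\le\lambda/2$ for some real $s$, then $||s|-1|\le\lambda/2$, and hence $n\in N$. Thus for $n\notin N$,
$$\langle a,w_n\rangle-M\,d(e_n,\mathbb Rh)^2\le R-M\lambda^2/4=-C.$$
It follows that $\psi(a,h)\le\max\{-C,\sup_{n\in N}\langle a,w_n\rangle\}$.

As (R₀) fails, Proposition 2.4 gives an $a\in D$ with $\langle a,v\rangle\ge\lambda+\psi(a,h)$. The index $(a,h)$ shows that (2) holds with $c=\lambda/2$.

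*The cases $k=1,2$.* Pass to the subsequence of Proposition 2.3. Let $M=16(\kappa+R+\lambda)/\lambda^2$, and for $a\in D$ and $i=1,2$ define
$$\psi(a)=\max\Big\{-C,\ \sup_n\langle a,w_n\rangle\Big\}\in[-C,R],$$
$$f_{a,i}(x)=\langle a,x\rangle-\big(\psi(a)+\lambda/2\big)\|x\|^2+Mq_i(x).$$
Since $q_i(e_n)\to0$, for large $n$ we have
$$f_{a,i}(u_n)\le-\lambda\|u_n\|^2/4\quad\text{for all }a,i. \tag{9}$$

Take $k$ critical pairs $(h_j,v_j)$ such that $h=(h_j)\in X^k$ has norm one, and let $v=\sum v_j$. Then $\varphi(v)\ge-\kappa$ by (8); recall that $\varphi$ is linear if $k=2$. We claim that
$$\sup_{a\in D}\big[\langle a,v\rangle-\psi(a)\big]+M\max_iq_i(h)\ge\lambda. \tag{10}$$

If $\max_iq_i(h)>\lambda^2/16$, the left side is at least $-\kappa-R+M\lambda^2/16=\lambda$. Otherwise $h$ is within $\lambda$ of an element of $\Sigma_k$, by Proposition 2.3(c). The failure of (R$_k$) then gives $\varphi(v-w)>\lambda$ for all $w\in W_\lambda(\mathbb N)$. By Proposition 2.4 the first term in (10) is at least $\lambda$, and by Proposition 2.3(b) the second is nonnegative. This proves (10).

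For $k=1$, (10) says that the problem defined by the $f_{a,i}$ satisfies (2) with $c=\lambda/2$. Its forms $Q_{y^*}$, $y^*\in\partial g(0)$, lie in a bounded part of the span of $\|\cdot\|^2,q_1,q_2$, so it belongs to $\mathcal P_1$. By (9), zero is not a local minimum.

For $k=2$ we have $D=\{a\}$. For a critical pair with $\|h\|=1$, let $E(h,v)$ be the set of $\theta\in[0,1]$ such that
$$\langle a,v\rangle-\psi(a)+M\big(\theta q_1(h)+(1-\theta)q_2(h)\big)\ge\lambda. \tag{11}$$
This set is closed and convex.

Given two such pairs $(h_1,v_1)$, $(h_2,v_2)$ and $\nu\in[0,1]$, apply (10) to the critical pairs
$$(\sqrt\nu\,h_1,\ \nu v_1),\qquad(\sqrt{1-\nu}\,h_2,\ (1-\nu)v_2).$$
It shows that every convex combination of the two left sides of (11) is at least $\lambda$ for some $\theta$. By the minimax theorem for $2\times2$ matrix games, $E(h_1,v_1)\cap E(h_2,v_2)\ne\emptyset$.

Compact intervals which meet pairwise have a common point. Let $\theta$ be such a point (any $\theta$ will do if there are no critical pairs with $\|h\|=1$). The smooth function $\theta f_{a,1}+(1-\theta)f_{a,2}$ satisfies (2) with $c=\lambda/2$. By (9), it has no local minimum on $U$ at zero. □

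**Remark 4.3.** (a) If $\varphi=\max_{l\le m}\langle a_l,\cdot\rangle$, the counterexample for $k=1$ can be taken to be the maximum of $2m$ quadratic polynomials. So in this case (R₁) is necessary already for finite minimax problems.

Indeed, we may assume that each sequence $\langle a_l,w_n\rangle$ converges in $[-\infty,R]$. Choose $n_0$ with $\lim_n\langle a_l,w_n\rangle\le\langle a_l,w_{n_0}\rangle+\lambda/8$ for all $l$. Use only $a=a_1,\dots,a_m$, with $\psi(a_l)=\langle a_l,w_{n_0}\rangle$. Then (9) persists. In the proof of (10), the inequality $\varphi(v-w_{n_0})>\lambda$ takes the place of Proposition 2.4.

(b) Suppose that (H₂) is relaxed to allow any map $B$ which is Lipschitz on the unit ball and satisfies $B(su)=s^2B(u)$ for all real $s$. For the class $\mathcal P_0$ so enlarged, the equivalence of (i)–(iii) with $k=0$ holds in every Banach space, under the same assumption on $\sigma$. The proof of Theorem 4.1(a) uses only these properties of $B$. In the converse, the Hilbert structure served only to make $\|x\|^2$ and $d(x,\mathbb Rz)^2$ quadratic. □

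The next proposition shows that Theorem 4.1(a) contains [10, Theorem 4.1].

**Proposition 4.4.** $(\mathrm H_4)\Rightarrow(\mathrm R_0)\Rightarrow(\mathrm R_1)\Rightarrow(\mathrm R_2)$.

**Proof.** Let $(u_n)$ be a critical sequence and $0<\eta<1/2$. For large $n$, (H₄) applies to $u_n$ and gives a pair $(h,v)$. Put $t=\|u_n\|$, $\tau=\|h\|$ and $\mu_n=t^2/\tau^2$, so that $|\tau-t|\le\eta t$. By Proposition 2.1 the pair $(h/\tau,(h+v)/\tau^2)$ is critical, and
$$\|h/\tau-e_n\|\le2\eta,\qquad\|(h+v)/\tau^2-\mu_nw_n\|\le4\eta.$$
As $\varphi$ is Lipschitz, (R₀) follows by taking $\eta$ small.

The second implication holds because $\pm e_n\in\Sigma_1$. For the third, add the pair $(0,0)$. □

**Example 4.5.** None of these implications can be reversed. In all three cases $\bar x=0$.

(a) Let $U=\{x\in\mathbb R^2:x_2\ge|x_1|^{3/2}\}$ and $\varphi(x)=x_2$. There are no critical sequences, so (R₀) holds. But (H₄) fails at $u=(t,t^{3/2})$, since $T^2(U,0;h)=\emptyset$ for nonzero $h\in K_c$.

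(b) Let $X=\ell^2$ with unit vectors $\delta_0,\delta_1,\dots$, and write $x'=x-x_0\delta_0$. Set
$$U=\{x:\|x'\|\le x_0\},\qquad\varphi(x)=\sup_{n\ge1}\frac{2|x_n|-x_0}{n}.$$
Then $\varphi\ge0$ and $K_c=\{h\in U:2|h_n|\le h_0\text{ for }n\ge1\}$. The sequence $u_n=(\delta_0+\delta_n)/n$ is critical, and $d(\pm e_n,K_c)\ge1/\sqrt{10}$. So (R₀) fails.

To verify (R₁), apply Proposition 2.3 to an arbitrary critical sequence. The weak limit satisfies $\varphi(e)\le0$ and $\langle e,\delta_0\rangle\ge1/\sqrt2$.

Every infinite dimensional closed subspace of $\ell^2$ contains unit vectors of arbitrarily small sup norm: take normalized sums of many almost disjointly supported orthonormal vectors. So we can choose $y\in L$ with $\|y\|=b$, $y_0=0$ and $\|y\|_\infty$ as small as we wish. The unit vector $e+y$ lies in $U$, and $e+y+2\|y\|_\infty\delta_0\in K_c$. Hence some unit $h\in K_c$ is within $\lambda$ of an element of $\Sigma_1$. Since $U$ is a convex cone, $U\subset T^2(U,0;h)$, and we may take $v=w=w_1$.

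For instance, let $J=\varphi+q$ with $q(x)=2x_0^2-\|x'\|^2-2x_1^2$. Here $q(h)\ge\|h\|^2/4$ on $K_c$, so Theorem 4.1(b) gives $\gamma\ge1/4$. The form $q$ is negative definite on a hyperplane. It is thus not weakly lower semicontinuous, and neither the sufficient condition of [4] nor that of [10] applies.

(c) In the same space let $\varphi=0$ and $U=\mathbb R\delta_0\cup\delta_0^\perp\cup\{u_n:n\ge1\}$, with $u_n$ as in (b). Then $K_c=\mathbb R\delta_0\cup\delta_0^\perp$, and $(h,0)$ is a critical pair for each $h\in K_c$. For the sequence $(u_n)$, every $x\in\Sigma_1$ has $|x_0|=\|x'\|=1/\sqrt2$. So (R₁) fails.

The requirement in (R₂) is trivial for a sequence with a term in $K_c$. Any other critical sequence contains infinitely many distinct terms $u_{n_1},u_{n_2},\dots$. On the first $m$ of them use the two rows of coefficients
$$(1/m,\dots,1/m)\quad\text{and}\quad\sqrt{(m-1)/(2m)}\,(1,-1,0,\dots,0).$$
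They satisfy (3). As $m\to\infty$, the resulting elements of $\Sigma_2$ converge to the unit vector $(\delta_0/\sqrt2,\,(\delta_{n_1}-\delta_{n_2})/2)\in K_c\times K_c$. So (R₂) holds. □

**Remark 4.6.** In [10, Example 4.2] an example is requested in which (H₄) holds for a smooth cost while the assumptions of [7] do not. One of those assumptions is the error bound $d(u,K_c)\le\mathrm{const}\cdot\varphi(u)$ on $T(U,\bar x)$.

Take $U=\{x\in\mathbb R^3:x_0\ge(x_1^2+x_2^2)^{1/2}\}$, $\bar x=0$ and $J=\varphi=x_0-x_1$. Then $K_c=\mathbb R_+(1,1,0)$. Compactness of the unit sphere provides the $h$ required in (H₄). We can take $v=u-h$, because $th+t^2v=(t-t^2)h+t^2u\in U$ for $0<t<1$. The error bound fails at $u=(1,\cos s,\sin s)$ as $s\to0$, since $d(u,K_c)\ge|\sin s|$ and $\varphi(u)=1-\cos s$. □

## 5. A semi-infinite programming problem

Let $X$ be a Hilbert space, $Z$ a Banach space, and $I$ a compact metric space with an isolated point $0$. We turn to the problem
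$$\text{minimize }f_0(x),\quad\text{s.t. }f_t(x)\le0\ \ (t\in I\setminus\{0\}),\quad G(x)=0. \tag{12}$$
Let $\bar x$ be feasible, with $f_0(\bar x)=0$. We assume that

- $F(x)=((f_t(x))_{t\in I},G(x))\in C(I)\times Z$ is twice Fréchet differentiable at $\bar x$;
- $f_t'(\bar x)$ and $f_t''(\bar x)$ are norm continuous in $t$;
- $G'(\bar x)$ is surjective.

Put $I_0=\{t:f_t(\bar x)=0\}$ and
$$K=\{h\in\ker G'(\bar x):f_t'(\bar x)h\le0\text{ for }t\in I_0\}.$$
Let $\Lambda$ be the set of pairs $(\nu,z^*)$, with $\nu$ a probability measure on $I_0$ and $z^*\in Z^*$, such that
$$\int f_t'(\bar x)\,d\nu+G'(\bar x)^*z^*=0.$$
We suppose that $\Lambda\ne\emptyset$. The classical second order condition asks for a $c>0$ with
$$\sup_{(\nu,z^*)\in\Lambda}\Big(\int f_t''(\bar x)(h,h)\,d\nu+\langle z^*,G''(\bar x)(h,h)\rangle\Big)\ge2c\|h\|^2\quad\text{for all }h\in K. \tag{13}$$

Whether it is sufficient is decided by the following property of $K$.

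(S) Every infinite dimensional closed subspace of $\ker G'(\bar x)$ contains unit vectors arbitrarily close to $K$.

**Theorem 5.1.** *Let the assumptions of this section hold.*

(a) *If* (S) *and* (13) *hold and $0<c'<c$, then $f_0(x)\ge c'\|x-\bar x\|^2$ for all feasible $x$ near $\bar x$.*

(b) *If* (S) *fails, there is a problem* (12), *with the same values and first derivatives at $\bar x$, which satisfies these assumptions and* (13) *but does not have $\bar x$ as a local solution.*

**Proof.** (a) The integrals of $f_t'(\bar x)$ and of $f_t''(\bar x)$ against probability measures lie in norm compact sets. Since $G'(\bar x)^*$ is an isomorphism onto its range, the components $z^*$ of elements of $\Lambda$ also lie in a norm compact set. Hence the forms in (13) make up a relatively compact set.

Let $r=1+\sup_\Lambda\|z^*\|$, and consider (1) with $U=X$ and $g(y,z)=\max_ty(t)+r\|z\|$. Then $\Lambda\subset\partial g(\bar y)$. Using any element of $\Lambda$, we get
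$$\varphi(h)=\max_{t\in I_0}f_t'(\bar x)h+r\|G'(\bar x)h\|\ge\|G'(\bar x)h\|.$$
Thus $K_c=K$, and (13) is (5).

We verify (R₁). For a critical sequence we have $\varphi(e_n)\to0$, so $G'(\bar x)e_n\to0$. By the open mapping theorem, along a subsequence there are unit vectors $\tilde e_n\in\ker G'(\bar x)$ with $\sum\|e_n-\tilde e_n\|\le\lambda/4$. Apply Proposition 2.3 to $(\tilde e_n)$ in the space $\ker G'(\bar x)$. As $\varphi$ is weakly lower semicontinuous, $e\in K$.

By (S), there are $y\in L$ with $\|y\|=b$ arbitrarily close to $K$; for $b=0$ take $y=0$. Since $K$ is a convex cone and $\|e+y\|=1$, for a suitable $y$ some unit $h\in K$ is within $\lambda/4$ of $e+y$.

In turn, $e+y$ is within $\lambda/2$ of a combination $\sum c_n\tilde e_n$ satisfying (3), and this is within $\lambda/4$ of $\sum c_ne_n$. So (4) holds with $v=w=w_1$.

Theorem 4.1(b) now gives $\gamma\ge c$. The assertion follows because $J(x)\le\max\{f_0(x),0\}$ for feasible $x$.

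(b) There are an infinite dimensional closed subspace $L\subset\ker G'(\bar x)$ and a $\delta\in(0,1)$ such that $d(y,K)\ge\delta$ for all unit $y\in L$. Then $d(h,L)\ge\delta\|h\|/2$ for $h\in K$. Put
$$q(u)=8\delta^{-2}d(u,L)^2-\|u\|^2,$$
$$\tilde f_t(\bar x+u)=f_t(\bar x)+f_t'(\bar x)u+q(u),\qquad\tilde G(\bar x+u)=G'(\bar x)u.$$
These data satisfy the assumptions of the section, and (13) holds with $c=1$.

Let $(\xi_n)$ be an orthonormal sequence in $L$, and put $s_n=\max_t|f_t'(\bar x)\xi_n|+1/n$. The gradients form a compact set, so $s_n\to0$. For all $t\in I$, including $t=0$,
$$\tilde f_t(\bar x+s_n\xi_n)\le s_n(s_n-1/n)-s_n^2<0.$$
Also $\tilde G(\bar x+s_n\xi_n)=0$. These points are feasible, converge to $\bar x$, and have smaller cost. □

If $I$ is finite, $K$ contains a subspace of finite codimension in $\ker G'(\bar x)$. Then (S) is automatic, and part (a) is the classical sufficient condition (see [9]).

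For infinite $I$, (S) can hold without any error bound. Let $X=\mathbb R\times\ell^2$ with points $(\alpha,y)$, and omit the equality constraint. Let the derivative of the cost be $\alpha$. Let the constraints all be active, with derivatives $(\pm y_n-y_0)/n-\alpha$ for $n\ge1$, together with their limit $-\alpha$. Then
$$K=\{(0,y):|y_n|\le y_0\text{ for all }n\ge1\},$$
and (S) follows from the fact about sup norms used in Example 4.5(b). On the other hand, $\varphi(0,\delta_n)=1/n$ while $d((0,\delta_n),K)=1/\sqrt2$. So both (H₄) and the error bound used in [10, Section 5] fail, and yet (13) implies quadratic growth.
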